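# Counterfactual GANs on Rounded Mediators: Frequency Matching and Its Random Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma et al. enforce counterfactual fairness by imputing counterfactual mediators with a deterministic GAN generator. For a continuous scalar mediator, they show that the optimal generators are the two quantile maps. Recorded mediators, however, are categorical or rounded. We determine what the GAN learns from such data. On a discrete mediator, its optimal generators pair the $n$-th most frequent values of the two groups. Finer rounding does not remove this effect: in every dimension, the true counterfactual map is a limit of near-optimal generators if and only if it preserves volume. Our main result describes the exact optimum. For typical densities, it converges to a random assignment, in which individuals receive independent draws from the density contour that encloses the same volume as their own. The proof differentiates ranked cell probabilities in the model parameters and uses the weak continuity of Jacobian determinants.

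## 1 Introduction

**Counterfactual fairness** [2] asks that a prediction be unchanged had the individual's sensitive attribute been different. Enforcing it requires the unobserved counterfactual values of the mediators, that is, of the variables influenced by the attribute.

Ma, Melnychuk, Frauen, and Feuerriegel [1] impute these values adversarially. A deterministic generator completes the observed mediator to a pair, and a discriminator guesses which entry was observed. The predictor is then penalized under the worst optimal generator. Their guarantee rests on the true counterfactual map being one of the optimal generators, which they establish for a continuous scalar mediator.

Their real-world experiments use mediators such as education level, weekly working hours, and prior charges. We therefore ask: *which generators are optimal when the mediator is recorded on a grid, and do they approach the true counterfactual as the grid is refined?*

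Our **main contributions** are as follows. (1) We characterize the optimal generators for discrete mediators. (2) We find all limits of near-optimal generators on fine grids. (3) We identify the limit of the exact optimum for typical densities. It is random, although every generator is deterministic. (4) We show that the exact optimum fails to converge even in additive noise models, for almost every effect size.

| | Generator | Mediator | Optimal generators |
|---|---|---|---|
| Ma et al. [1] | deterministic, $C^1$ | continuous, scalar | two quantile maps |
| Tamano and Imaizumi [4] | may be randomized | general | correct marginals, arbitrary coupling |
| This paper | deterministic | discrete or rounded, any dimension | frequency matchings, with their limits |

*Table 1: Results for a discriminator that guesses the factual entry.*

## 2 Related work

**Adversarial imputation:** This discriminator goes back to GANITE [3]. Tamano and Imaizumi [4] show that making the completed pair independent of the attribute identifies the marginals but not their coupling. A deterministic generator on discrete data usually cannot achieve this independence, so that analysis does not determine its optimum.

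**Counterfactual identifiability:** Multi-dimensional counterfactual maps are identified only up to distribution-preserving transformations [5, 6]. For discrete outcomes, several works study which coupling to impose [7, 8]. We study the coupling that a given training objective selects.

**Frequency matching:** Pairing symbols by frequency is the classical attack on substitution ciphers [9], and it is known that discrete flows can only permute probabilities [10]. Our proof of Theorem 1 reduces to a classical rearrangement inequality [11]. The construction for Theorem 2 is in the spirit of Lax [12].

**Ordered values under perturbation:** We borrow from spectral theory the idea of differentiating the $n$-th eigenvalue in a parameter and comparing the result with Weyl's law, as in Hassell [13]. That the derivative of a quantile is a conditional mean is also known [14]. We combine these ideas with the weak continuity of minors [15] to obtain independence.

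**Research gap:** To our knowledge, neither the optimum of this GAN on discrete data nor its limit under refinement has been determined.

## 3 Problem setup

**Notation:** The attribute $A\in\{0,1\}$ has probabilities $\pi_0,\pi_1>0$, and $M$ is the mediator. When both players may depend measurably on the covariates, the game separates over covariate values. We fix one value and omit it. We write $|E|$ for Lebesgue measure and $\kappa u=\int u\,d\kappa$. Vague convergence is tested against continuous functions of compact support.

**The game:** A generator is a pair of maps $G=(G_{01},G_{10})$. It produces
$$\tilde G=(M,G_{01}(M))\ \text{ if }A=0,\qquad \tilde G=(G_{10}(M),M)\ \text{ if }A=1 .$$
With an unrestricted discriminator, the adversarial loss of [1] is a negative conditional entropy:
$$\sup_D\mathbb E\log D(\tilde G)_A=-J(G),\qquad J(G):=H(A\mid\tilde G).$$
The reconstruction loss of [1] vanishes when the factual entry is copied, so we drop it. The set $\mathcal G$ of *optimal* generators consists of the maximizers of $J$.

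A predictor $h$ is penalized by $\sup_{G\in\mathcal G}\mathcal R(h,G)$, where $\mathcal R(h,G)=\mathbb E\,(h(\tilde G_0)-h(\tilde G_1))^2$. Its actual unfairness $\mathit{CF}(h)$ is the same expectation with the true pair of potential mediators.

**Rounding:** We call a density on $\mathbb R^d$ *regular* if it is positive, continuous, vanishes at infinity, and has level sets of measure zero. Before rounding, group $a$ has a regular density $p_a$. The true counterfactual map is a homeomorphism $T$ that pushes $p_0$ to $p_1$. For $d=1$, it is the increasing or the decreasing quantile map, denoted $T_+$ and $T_-$.

The game is played on $[M]_\delta$, the nearest point of $\delta\mathbb Z^d$. We write
$$Z_\delta(m)=G_{01}([m]_\delta)$$
for the counterfactual generated for an individual of group 0.

**Contours:** The *volume rank* of $m$ in group $a$ is
$$V_a(m)=|\{p_a>p_a(m)\}| .$$
The function $t\mapsto|\{p_a>t\}|$ is a decreasing homeomorphism from $(0,\max p_a]$ onto $[0,\infty)$. Let $p_a^*$ be its inverse, so that $p_a=p_a^*\circ V_a$. The map $V_a$ is continuous and proper, and it sends Lebesgue measure to Lebesgue measure on $[0,\infty)$. Hence
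$$dm=\int_0^\infty\kappa_{a,v}(dm)\,dv,$$
where $\kappa_{a,v}$ is a probability measure on the *contour* $\{V_a=v\}$. On a smooth contour, it is proportional to surface measure divided by $\|\nabla p_a\|$.

**Objective:** We seek to determine $\mathcal G$ and its behavior as $\delta\to0$.

## 4 Optimal generators on a grid

**Overview:** Step 1 solves the discrete game. Step 2 shows that near-optimality fixes the contour on which a generated counterfactual lies. Step 3 determines where on that contour the exact optimum places it.

### 4.1 Step 1: Discrete mediators

Let group $a$ have probability mass function $P_a$. Call $(c,c')$ a *mutual pair* if $P_0(c)P_1(c')>0$, $G_{01}(c)=c'$, and $G_{10}(c')=c$.

A generator is a *frequency matching* if the two supports can be listed in non-increasing order of probability, as $c_1,c_2,\dots$ and $c_1',c_2',\dots$, so that $(c_n,c_n')$ is mutual whenever both entries exist.

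**Theorem 1 (Discrete optimum).** *A generator is optimal if and only if it is a frequency matching.*

*Proof.* See Appendix A.1.

The optimum thus ignores the order and geometry of the values. Appendix A.1 also treats more than two groups.

### 4.2 Step 2: Near-optimal generators on fine grids

A family $(G_\delta)$ is *near-optimal* if $\max_GJ(G)-J(G_\delta)\to0$ as $\delta\to0$, with $J$ computed at mesh $\delta$. Let $\gamma_\delta$ put mass $\delta^d$ on each mutual pair of $G_\delta$.

Let $\Gamma$ be the set of measures on $\mathbb R^d\times\mathbb R^d$ that have two Lebesgue marginals and are carried by $\{(m,m'):V_0(m)=V_1(m')\}$. One element, which makes the two entries independent given their volume rank, is
$$\gamma^\circ=\int_0^\infty\kappa_{0,v}\otimes\kappa_{1,v}\,dv .$$

**Theorem 2 (Limits of near-optimal generators).** *Let $p_0,p_1$ be regular.*

1. *A family is near-optimal if and only if all vague limit points of $\gamma_\delta$ lie in $\Gamma$. If $\gamma_\delta\to\gamma\in\Gamma$ along a sequence, the laws of $\tilde G$ in groups 0 and 1 converge weakly to $p_0(m)\gamma$ and $p_1(m')\gamma$.*
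2. *Every $\gamma\in\Gamma$ is such a limit. Given any $L_\delta\to\infty$, the generators can be chosen $L_\delta$-Lipschitz for small $\delta$.*
3. *For a near-optimal family, any subsequential limit of $Z_\delta$ in $p_0$-probability preserves Lebesgue measure. Some near-optimal family has $Z_\delta\to T$ if and only if $T$ preserves Lebesgue measure.*

*Proof.* See Appendix A.2.

For $d=1$, the last condition means $T(m)=\pm m+\text{const}$. By part 2, the same obstruction applies to the best generators under any Lipschitz budget that tends to infinity, however slowly.

### 4.3 Step 3: The exact optimum

From now on, $Z_\delta$ and $\gamma_\delta$ refer to the frequency matching $G^*_\delta$ with ties broken lexicographically within each group. Cells of consecutive rank may lie on opposite sides of a contour, so $G^*_\delta$ depends on very small differences between cell probabilities.

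To describe the typical case, we use a *rich prior*. This is a random density
$$p_\theta\propto e^{f_\theta},\qquad f_\theta=\log q+\sum_{i\ge1}\theta_i\psi_i .$$
Here $q$ is regular, the $\psi_i$ span a dense subspace of $C_0(\mathbb R^d)$, the $\theta_i$ are independent with Lebesgue densities, and the series converges uniformly almost surely. Any centered Gaussian process with full support in $C_0(\mathbb R^d)$ gives an example, at arbitrarily small amplitude. Almost surely, $p_\theta$ is regular and has no tied cells at a given mesh (Appendix A.4).

**Theorem 3 (Random limit).** *Let $d\ge1$, let $p_0$ be regular, and draw $p_1$ from a rich prior.*

1. *For every $k$ and almost every $(m_1,\dots,m_k)$,*
$$\mathbb E\Big[b(\theta)\prod_{j=1}^k u_j(Z_\delta(m_j))\Big]\longrightarrow\mathbb E\Big[b(\theta)\prod_{j=1}^k\kappa_{1,V_0(m_j)}u_j\Big] \tag{1}$$
*for all bounded measurable $b$ and bounded continuous $u_1,\dots,u_k$.*
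2. *We have $\gamma_\delta\to\gamma^\circ$ vaguely, in probability.*
3. *Part 2 also holds if instead $p_0$ is drawn from a rich prior and $p_1$ is its image under a fixed invertible affine map $T$ with $|\det T|\ne1$.*

*Proof.* See Appendices A.3 and A.4.

Part 1 says that different individuals receive asymptotically independent counterfactuals, however close they are to each other. Part 2 describes the population under a single typical density: the generated counterfactual retains only the volume rank of the factual mediator. By part 3, this happens even when the true mechanism is $m\mapsto2m$.

**Corollary 1 (Limiting penalty).** *In either setting of Theorem 3, for bounded continuous $h$, the penalty $\mathcal R(h,G^*_\delta)$ converges in probability to*
$$\int_0^\infty\big(\pi_0p_0^*(v)+\pi_1p_1^*(v)\big)\Big[\operatorname{Var}_{\kappa_{0,v}}h+\operatorname{Var}_{\kappa_{1,v}}h+(\kappa_{0,v}h-\kappa_{1,v}h)^2\Big]dv .$$

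*Proof.* Integrate $(h(m)-h(m'))^2$ against the two limit laws in Theorem 2(1), with $\gamma=\gamma^\circ$. ∎

When neither group has ties, $\mathcal G=\{G_\delta^*\}$, so this is also the limit of the worst-case penalty.

The next result makes no genericity assumption on the shapes of the densities.

**Theorem 4 (Almost every shift).** *Let $p_0$ and $q$ be regular, with $q\in C^1$. Let $p_1=q(\cdot-\theta)$ for $\theta\in\mathbb R^d$, and fix a sequence of meshes tending to zero.*

1. *For almost every $\theta$, the maps $Z_\delta$ do not converge in $p_0$-probability.*
2. *Let $d=1$. Suppose that, for a set of $\theta$ of positive measure, $Z_\delta$ approaches the set $\{T_+,T_-\}$ in $p_0$-probability. Then $p_0$ is symmetric about a point and $q$ is a translate of $p_0$.*
3. *Let $p_0=q=\mathcal N(0,\Sigma)$ and $T(m)=m+\theta$, where $\theta$ has any compactly supported density. Put $\|m\|_\Sigma^2=m^\top\Sigma^{-1}m$. For every $m\neq0$,*
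$$\mathbb E\,\|Z_\delta(m)-T(m)\|_\Sigma^2\longrightarrow2\|m\|_\Sigma^2 .$$

*Proof.* See Appendix A.5.

**Remark 1.** The error in part 3 is twice the error of giving every individual the mean of the other group.

## 5 Worked examples

### 5.1 Counts

**Setting:** Let $P_a(j)=(1-\rho_a)\rho_a^j$ for $j=0,1,\dots$, with $0<\rho_a<1$. This is a simple model for a count such as prior charges.

**Results:** Both groups rank the values in the same order. By Theorem 1, the unique optimal generator is the identity, so the worst-case penalty is zero for *every* predictor. Yet $h(m)=\min(m,1)$ has $\mathit{CF}(h)\ge|\rho_1-\rho_0|$ under every coupling of the potential mediators.

### 5.2 Unequal variances

**Setting:** Let $p_0=\mathcal N(0,1)$, $p_1=\mathcal N(0,\sigma^2)$, and $T(m)=\sigma m$.

**Results:** Here $V_0(m)=V_1(m)=2|m|$. By Theorem 2, every bounded, continuous, even predictor has worst-case penalty tending to zero. Its unfairness tends to $\mathbb E(h(U)-h(\sigma U))^2$, with $U\sim\mathcal N(0,1)$. For large $\sigma$, a $[0,1]$-valued predictor can make this arbitrarily close to one.

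### 5.3 The synthetic model of Ma et al.

**Setting:** Given $X=x$, the mediator in group $a$ is Gaussian with mean $\mu_a=\beta_2x+\beta_3a$ and a common variance. The covariate $X$ is Gaussian, and we take $\beta_2\ne0$.

**Results:** Cells are ranked by distance to the mean, so the ranking alternates between the two sides. It starts on the left when the fractional part of $\mu_a/\delta$ lies in $(0,\frac12)$, and on the right when it lies in $(\frac12,1)$.

For almost every $x$, the optimum is therefore unique. On the grid, it is within $\delta$ of $T_+$ if the two rankings start on the same side, and within $\delta$ of $T_-$ otherwise. The fractional part of $\beta_2X/\delta$ is asymptotically uniform. Hence the proportion of individuals with a reversed counterfactual is
$$2\operatorname{dist}(\beta_3/\delta,\mathbb Z)+o(1).$$

## 6 Discussion

**A remedy:** For $d=1$, the standard practice of dequantization [16] removes the effect. After uniform noise is added within each cell, the quantile maps make $\tilde G$ independent of $A$. Every continuous optimal generator must do the same, which forces $G_{10}\circ G_{01}=\mathrm{id}$. It is therefore one of the two quantile maps of the dequantized laws, and these converge to $T_\pm$.

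**Limitations:** We study the population objective with a discriminator that can resolve the grid. We make no claim about training dynamics and report no experiments. Theorem 3 concerns random densities. It does not identify the limit for a prescribed pair, such as two Gaussians in dimension $d\ge2$, and we leave that case open.

**Broader impact:** Our results are compatible with the lemma of [1] for continuous mediators. They show that its guarantee does not carry over to discrete or rounded records. On such records, a small penalty should not by itself be read as evidence of fairness.

## References

1. Y. Ma, V. Melnychuk, D. Frauen, S. Feuerriegel. Consistent end-to-end estimation for counterfactual fairness. arXiv:2310.17687.
2. M. Kusner, J. Loftus, C. Russell, R. Silva. Counterfactual fairness. NeurIPS, 2017.
3. J. Yoon, J. Jordon, M. van der Schaar. GANITE: Estimation of individualized treatment effects using generative adversarial nets. ICLR, 2018.
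4. S. Tamano, M. Imaizumi. Extended Wasserstein-GAN approach to causal distribution learning. arXiv:2605.10206.
5. A. Nasr-Esfahany, E. Kıcıman. Counterfactual (non-)identifiability of learned structural causal models. arXiv:2301.09031.
6. M. Braun, A. Daoud, J. M. Peña. Symmetries of counterfactuals. arXiv:2611.22948.
7. M. Oberst, D. Sontag. Counterfactual off-policy evaluation with Gumbel-max structural causal models. ICML, 2019.
8. J. Sinnott, A.-H. Karimi, M. Kohandel. TACC: Type-aware counterfactual couplings for discrete outcomes in Gaussian-process causal models. arXiv:2610.08689.
9. M.-S. Lacharité, K. Paterson. A note on the optimality of frequency analysis vs. $\ell_p$-optimization. IACR ePrint, 2015.
10. G. Papamakarios et al. Normalizing flows for probabilistic modeling and inference. JMLR, 2021.
11. S. Cambanis, G. Simons, W. Stout. Inequalities for $Ek(X,Y)$ when the marginals are fixed. Z. Wahrsch. Verw. Gebiete, 1976.
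12. P. Lax. Approximation of measure preserving transformations. Comm. Pure Appl. Math., 1971.
13. A. Hassell. Ergodic billiards that are not quantum unique ergodic. Ann. of Math., 2010.
14. L. J. Hong. Estimating quantile sensitivities. Operations Research, 2009.
15. B. Dacorogna. *Direct Methods in the Calculus of Variations*, 2nd ed., Chapter 8. Springer, 2008.
16. L. Theis, A. van den Oord, M. Bethge. A note on the evaluation of generative models. ICLR, 2016.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Group 0 contributes the distinct atoms $(c,G_{01}(c))$ to the law of $\tilde G$, and group 1 contributes the distinct atoms $(G_{10}(c'),c')$. An atom is shared exactly when it is a mutual pair. Every other atom reveals $A$. Hence
$$J(G)=\sum_{(c,c')\text{ mutual}}\phi\big(\pi_0P_0(c),\pi_1P_1(c')\big), \tag{2}$$
where
$$\phi(y,z)=(y+z)\log(y+z)-y\log y-z\log z=\int_0^y\!\!\int_0^z\frac{dt\,ds}{s+t}.$$

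For $s,t>0$, let $N_a(s)$ count the values with $\pi_aP_a>s$. Let $N(s,t)$ count the mutual pairs with $\pi_0P_0(c)>s$ and $\pi_1P_1(c')>t$. Each value of a group lies in at most one mutual pair, so
$$J(G)=\iint N(s,t)\frac{ds\,dt}{s+t}\le\iint\min\{N_0(s),N_1(t)\}\frac{ds\,dt}{s+t}. \tag{3}$$
Frequency matchings attain this bound, and it is finite because $J\le\log2$.

Conversely, an optimal generator has $N(s,t)=\min\{N_0(s),N_1(t)\}$ almost everywhere, and hence everywhere by right-continuity. Taking $s,t$ just below the two largest masses yields a mutual pair $(c_1,c_1')$ of most probable values.

Delete this pair. If $s<\pi_0P_0(c_1)$ and $t<\pi_1P_1(c_1')$, all three counts fall by one. Otherwise both sides remain zero. The identity therefore persists, and we repeat as long as both supports are nonempty. No value is postponed forever, since only finitely many are at least as probable as a given one. Thus $G$ is a frequency matching. ∎

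**More than two groups.** Suppose each group has the same finite number of values, and $\tilde G$ has one entry per group. Since $(A,M)$ and $(A,\tilde G)$ determine each other,
$$J(G)=H(A,M)-H(\tilde G).$$
Each atom of $\tilde G$ receives at most one value from each group. So its $n$ largest atoms weigh at most as much as the $n$ most probable values of all groups together. Equality holds for every $n$ exactly when the $n$-th atom joins an $n$-th most probable value of each group. By strict Schur concavity of entropy, these generators are exactly the optimal ones.

### A.2 Proof of Theorem 2

**Part 1.** Let $p_a^\delta$ be the cell average of $p_a$. Then $p^\delta_a\to p_a$ uniformly. Since $\phi$ is homogeneous of degree one, (2) reads
$$J(G_\delta)=\int\phi\big(\pi_0p_0^\delta(m),\pi_1p_1^\delta(m')\big)\,d\gamma_\delta .$$
The measures $\gamma_\delta$ are locally uniformly bounded. So every sequence has a vaguely convergent subsequence, and the marginals of its limit $\gamma$ are at most Lebesgue measure.

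From $s+t\ge2\sqrt{st}$ we get $\phi(y,z)\le2\sqrt{yz}$. By Cauchy–Schwarz, the pairs outside $B\times B$, for a ball $B$, contribute at most $P_0(B^c)^{1/2}+P_1(B^c)^{1/2}$. This is uniformly small for large $B$, and the analogous bound holds for $\gamma$. Along the subsequence, $J(G_\delta)$ therefore converges to
$$\iint\gamma(\pi_0p_0>s,\ \pi_1p_1>t)\frac{ds\,dt}{s+t}\ \le\ J^*:=\iint\min\big\{|\{\pi_0p_0>s\}|,|\{\pi_1p_1>t\}|\big\}\frac{ds\,dt}{s+t}. \tag{4}$$
In particular, $\limsup_\delta\max J\le J^*$. By (3), $\max J$ is the right side of (4) with $p_a^\delta$ in place of $p_a$. Fatou's lemma then gives $\max J\to J^*$.

Equality in (4) holds exactly when
$$\gamma(V_0<u,\ V_1<v)=\min(u,v)\qquad\text{for all }u,v>0 .$$
Every element of $\Gamma$ satisfies this. Conversely, take $u=v$. Since $|\{V_a<v\}|=v$, both marginals equal Lebesgue measure on these sets. Moreover, $\{V_0<v\le V_1\}$ and $\{V_1<v\le V_0\}$ are $\gamma$-null. Letting $v$ range over the rationals gives $\gamma\in\Gamma$.

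The law of $\tilde G$ in group 0 dominates $p_0^\delta\gamma_\delta$. For $\gamma\in\Gamma$, the latter converges vaguely to the probability measure $p_0\gamma$. Hence the law converges weakly to $p_0\gamma$. Group 1 is symmetric.

**Part 2.** Tile $\mathbb R^d$ by cubes $Q_i$ of side $\eta$, and keep those within distance $1/\eta$ of the origin. For each kept pair $(i,j)$ with $\gamma(Q_i\times Q_j)>0$, cut a slab of that volume from $Q_i$ in group 0 and from $Q_j$ in group 1, slicing along the first coordinate. The marginal conditions allow the slabs within each group to be disjoint. Corresponding slabs are translates of each other.

Shrink every slab about its center by the factor $1-\eta$. Match corresponding slabs by their translation, rounded to $\delta\mathbb Z^d$. For small $\delta$, the finitely many pieces are uniformly separated in both groups. The map and its inverse thus extend to $\mathbb R^d$ with Lipschitz constants independent of $\delta$.

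As $\delta\to0$ and then $\eta\to0$, the measure of these mutual pairs converges vaguely to $\gamma$. Its marginals become Lebesgue, so any further mutual pairs created by the extension are negligible. Letting $\eta=\eta(\delta)\to0$ slowly enough proves the claim.

**Part 3.** Suppose $Z_\delta\to S$ in probability along a subsequence. By part 1, $(\mathrm{id},S)_\#\mathrm{Leb}\in\Gamma$, so $S$ preserves Lebesgue measure.

Conversely, if $T$ preserves Lebesgue measure, then $p_1\circ T=p_0$ and hence $V_1\circ T=V_0$. Thus $(\mathrm{id},T)_\#\mathrm{Leb}\in\Gamma$. Parts 1 and 2 give near-optimal generators whose couplings converge to the graph of the continuous map $T$. This implies $Z_\delta\to T$ in probability. ∎

### A.3 Ranked cell masses as functions of a parameter

We use the following standard theorem [15].

**Weak continuity of minors.** *Suppose maps from a ball in $\mathbb R^K$ to $\mathbb R^k$ are uniformly Lipschitz and converge uniformly. Then each minor of their Jacobian matrices converges weak-∗ in $L^\infty$ to the corresponding minor for the limit map.*

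Let $f_\theta(m)$ and $g_\theta(m)=\nabla_\theta f_\theta(m)$ be jointly continuous, with $\theta\in\mathbb R^K$. Assume that $f_\theta(m)\to-\infty$ as $\|m\|\to\infty$, locally uniformly in $\theta$. Assume also that, for almost every $\theta$, $e^{f_\theta}$ is proportional to a regular density, with volume rank $V_\theta$ and contour measures $\kappa_{\theta,v}$. We take jointly measurable versions of the latter. Define
$$F_\delta(\theta,c)=\log\Big(\delta^{-d}\int_{[m]_\delta=c}e^{f_\theta(m)}dm\Big),\qquad r(\theta,v)=\sup\{t:|\{f_\theta>t\}|\ge v\}.$$
Let $r_\delta(\theta,n)$ be the $n$-th largest of the numbers $F_\delta(\theta,c)$, attained at $c=c_\delta(\theta,n)$.

**Lemma 1.** *Suppose $n=n_\delta$ satisfies $n\delta^d\to v>0$. On every ball of parameters:*

*(a) The points $c_\delta(\theta,n)$ stay bounded. The functions $r_\delta(\cdot,n)$ are uniformly Lipschitz and converge uniformly to $r(\cdot,v)$. For almost every $\theta$, $V_\theta(c_\delta(\theta,n))\to v$.*

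*(b) $\nabla_\theta r_\delta(\theta,n)-g_\theta(c_\delta(\theta,n))\to0$ in $L^\infty$.*

*(c) $\nabla_\theta r(\theta,v)=\kappa_{\theta,v}\,g_\theta$ for almost every $(\theta,v)$.*

*Proof.* (a) Fix a ball in $\mathbb R^d$ of volume greater than $v+1$. The functions $f_\theta$ are uniformly bounded below on it, so $r_\delta(\theta,n)$ is bounded below for small $\delta$. Hence only cells in a fixed compact set can have rank at most $n$.

On that set, $F_\delta-f\to0$ and $\nabla_\theta F_\delta-g\to0$ uniformly, since $\nabla_\theta F_\delta$ is a weighted average of $g_\theta$ over a cell. An order statistic of functions with a common Lipschitz bound has the same bound. This bound also works for all smaller ranks.

View $F_\delta(\theta,\cdot)$ as a step function. Then $r_\delta(\theta,n)$ is given by the formula for $r(\theta,n\delta^d)$ with $F_\delta$ in place of $f$, so their difference tends to zero. The function $r(\theta,\cdot)$ is continuous, because $\{t<f_\theta<t'\}$ is nonempty and open whenever $t<t'\le\max f_\theta$. Thus $r_\delta(\theta,n)\to r(\theta,v)$, and the Lipschitz bound makes the convergence uniform. It follows that $f_\theta(c_\delta)\to r(\theta,v)$, which gives $V_\theta(c_\delta)\to v$ when the density is regular.

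(b) Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. Apply this to $r_\delta(\cdot,n)$ and each $F_\delta(\cdot,c)$, and use $\nabla_\theta F_\delta-g\to0$.

(c) By Rademacher's and Fubini's theorems, almost every $\theta_0$ gives a regular density and is a point of differentiability of $r(\cdot,u)$ for almost every $u$. Fix such a $\theta_0$ and put $E=\{V_{\theta_0}<v\}$. Among sets of volume $v$, the integral of $f_\theta$ is largest where $f_\theta$ is largest. Hence
$$\int_0^vr(\theta,u)\,du\ \ge\ \int_Ef_\theta\,dm,$$
with equality at $\theta_0$. Both sides are differentiable at $\theta_0$ by dominated convergence, so their gradients agree:
$$\int_0^v\nabla_\theta r(\theta_0,u)\,du=\int_Eg_{\theta_0}\,dm=\int_0^v\kappa_{\theta_0,u}\,g_{\theta_0}\,du .$$
This holds for all $v$, which proves (c). ∎

### A.4 Proof of Theorem 3

**Preliminaries.** Any two points $m\ne m'$ are separated by some $\psi_i$, so $f_\theta(m)=f_\theta(m')$ has probability zero. By Fubini's theorem, almost surely this equality holds only on a null set of pairs. Hence all level sets are null and $p_\theta$ is regular.

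Suppose two disjoint sets $C,C'$ of positive volume had equal mass with positive probability. At almost every such $\theta$, all partial derivatives of $\int(1_C-1_{C'})e^{f_\theta}$ would vanish. That is, $\int(1_C-1_{C'})\psi_ie^{f_\theta}=0$ for all $i$, which contradicts the density of the span. So there are almost surely no ties.

Let $n_\delta(m)$ be the rank of $[m]_\delta$ in group 0. Uniform convergence of $p_0^\delta$ and regularity give $n_\delta(m)\delta^d\to V_0(m)$. When $p_0$ is fixed, this rank does not depend on $\theta$, and
$$Z_\delta(m)=c_\delta(\theta,n_\delta(m)). \tag{5}$$

**Part 1.** Put $v_j=V_0(m_j)$ and $Z_j=Z_\delta(m_j)$. For each $K$, condition on $(\theta_i)_{i>K}$ and apply Lemma 1 to $(\theta_1,\dots,\theta_K)$. Here $g=(\psi_1,\dots,\psi_K)$.

By Fubini's theorem, for all $v$ outside one null set, identity (c) holds almost surely for every $K$. For almost every $(m_1,\dots,m_k)$, the $v_j$ are positive, distinct, and outside this set. Fix such a tuple.

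Apply the weak continuity of minors to
$$(\theta_1,\dots,\theta_K)\longmapsto\big(r_\delta(\theta,n_\delta(m_j))\big)_{j\le k}.$$
By Lemma 1, for any indices $i_1,\dots,i_k\le K$,
$$\det\big(\psi_{i_l}(Z_j)\big)_{l,j}\longrightarrow\det\big(\kappa_{1,v_j}\psi_{i_l}\big)_{l,j}$$
weak-∗ on every ball. These determinants are uniformly bounded on $\mathbb R^K$. We may therefore test against $b$ times the density of $(\theta_1,\dots,\theta_K)$ and then integrate over the other coordinates. This gives
$$\mathbb E\big[b\,\det(\varphi_l(Z_j))\big]\longrightarrow\mathbb E\big[b\,\det(\kappa_{1,v_j}\varphi_l)\big] \tag{6}$$
whenever each $\varphi_l$ is one of the $\psi_i$.

By multilinearity and uniform approximation, (6) holds for all $\varphi_l\in C_0(\mathbb R^d)$. Since $b$ is arbitrary, it holds when the $\varphi_l$ are simple functions of $\theta$ with values in $C_0(\mathbb R^d)$. This space is separable, so (6) extends to all bounded measurable maps $\theta\mapsto\varphi_l$.

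Now choose continuous, compactly supported $\chi_l:[0,\infty)\to[0,1]$ with disjoint supports and $\chi_l=1$ near $v_l$. Set
$$\varphi_l=u_l\cdot(\chi_l\circ V_1).$$
The matrix on the right of (6) is diagonal, with entries $\kappa_{1,v_j}u_j$. By Lemma 1(a), $V_1(Z_j)\to v_j$ almost surely. So the matrix on the left is almost surely diagonal for small $\delta$, with entries $u_j(Z_j)$. Bounded convergence gives (1).

**Part 2.** Let $u_0,u_1$ be continuous with compact support. Every grid point belongs to a mutual pair. Hence, up to a deterministic $o(1)$, the difference $(\gamma_\delta-\gamma^\circ)(u_0\otimes u_1)$ equals
$$\int u_0(m)\,Y_\delta(m)\,dm,\qquad Y_\delta(m)=u_1(Z_\delta(m))-\kappa_{1,V_0(m)}u_1 .$$
Expanding the product and using (1) with $k=1,2$ gives $\mathbb E[Y_\delta(m)Y_\delta(m')]\to0$ for almost every $(m,m')$. By bounded convergence, the integral tends to zero in mean square. Countably many products $u_0\otimes u_1$ determine vague convergence, which proves the claim.

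**Part 3.** Put $\Delta=|\det T|$, so that $V_1\circ T=\Delta V_0$. Apply Lemma 1 to both families $f_\theta$ and $f_\theta\circ T^{-1}$. Their parameter derivatives are $\psi_i$ and $\psi_i\circ T^{-1}$.

Let $c(v)$ and $c'(v)$ be the grid points of rank $\lceil v\delta^{-d}\rceil$ in the two groups. The four points
$$c(v),\quad T^{-1}c'(v),\quad c(w),\quad T^{-1}c'(w)$$
approach the contours of $V_0$ at $v$, $v/\Delta$, $w$, and $w/\Delta$. Since $\Delta\ne1$, these contours are distinct for almost every $(v,w)$.

Apply the argument of part 1 to the four corresponding ranked masses, with cutoffs $\chi_l\circ V_0$. It yields (1) for the points $c(v),c'(v),c(w),c'(w)$, with limit laws $\kappa_{0,v},\kappa_{1,v},\kappa_{0,w},\kappa_{1,w}$. As in part 2, for every finite $R$,
$$\int_0^R\big[u_0(c(v))\,u_1(c'(v))-(\kappa_{0,v}u_0)(\kappa_{1,v}u_1)\big]dv\longrightarrow0$$
in mean square. If $R>\max_{\operatorname{supp}u_0}V_0$, this integral equals $(\gamma_\delta-\gamma^\circ)(u_0\otimes u_1)$ for small $\delta$. That event has probability tending to one as $R\to\infty$. ∎

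### A.5 Proof of Theorem 4

Put $\ell=\nabla\log q$ and apply Lemma 1 to $f_\theta=\log q(\cdot-\theta)$. Translations preserve volume, so $r(\theta,v)$ does not depend on $\theta$. By (5) and Lemma 1(a, b), whenever $V_0(m)>0$,
$$\ell(Z_\delta(m)-\theta)\longrightarrow0\quad\text{weak-}\ast\text{ in }\theta\text{ on every ball}. \tag{7}$$

**Part 1.** Suppose $Z_\delta$ converges in probability for all $\theta$ in a bounded set $E$ of positive measure. Then it converges in measure on $E\times\mathbb R^d$ with respect to $d\theta\,p_0(m)\,dm$. Along a subsequence, it converges almost everywhere to some $S_\theta(m)$.

By (7) and bounded convergence, $\ell(S_\theta(m)-\theta)=0$ almost everywhere. By Theorem 2(3), $S_\theta$ preserves Lebesgue measure for almost every $\theta\in E$. Hence $\ell=0$ almost everywhere, which is impossible for a probability density on $\mathbb R^d$.

**Part 2.** By part 1, there is a $\theta$ in the given set for which both $T_+$ and $T_-$ are subsequential limits. By Theorem 2(3), both preserve length. Thus $T_+$ is a translation, and $T_+^{-1}\circ T_-$ is a reflection that preserves $p_0$.

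**Part 3.** The contours are concentric ellipsoids, so Lemma 1(a) gives $\|Z_\delta(m)-\theta\|_\Sigma\to\|m\|_\Sigma$, boundedly in $\theta$. Here $\ell(z)=-\Sigma^{-1}z$, so (7) gives $\mathbb E[Z_\delta(m)-\theta]\to0$. Expanding $\|(Z_\delta(m)-\theta)-m\|_\Sigma^2$ completes the proof. ∎
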